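# Private Collaboration in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who label their data together can save queries, but the requests sent to one agent may reveal what the others hold. We study the collaborative active learning model of Cohen and Shao under joint differential privacy, and ask how many labels privacy costs on a given collection of data sets. We first show that every private protocol pays a constant fraction of the value of a linear program that asks for tolerance to missing agents. We then give a polynomial-time private protocol that nearly attains this bound. On every instance, its label complexity is within a polylogarithmic factor of that of any protocol with a stricter privacy parameter, even one designed for that instance. The two privacy parameters differ by the number of points per agent times a polylogarithmic factor, and we prove that such a gap is necessary up to the exponents. The protocol never errs and is individually rational with respect to any baseline algorithm, which each agent can verify without seeing the others' data.

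## 1 Introduction

In pool-based active learning, a learner recovers the labels of a data set by querying a few well-chosen points. When several agents face the same labeling function, one agent's query can settle the labels of many others. Cohen and Shao [2023] showed that these savings are compatible with incentives. They convert any baseline algorithm into an *individually rational* (IR) protocol, under which no agent expects to query more than she would alone.

In their model, every agent knows all the unlabeled data, since this is how she evaluates the collaboration. For clinics testing a treatment, this means showing each other their patient files. Relaxing this assumption, with privacy as the motive, is the first open problem in their paper.

Keeping the files with a trusted coordinator is not enough, because the savings themselves carry information. An agent who is excused from a query learns that someone else holds points that determine its answer.

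**Example 1.1.** Let the hypotheses be thresholds on $\{1,\dots,k\}$, and let agent $i$ hold the single point $i$. Binary search uses about $\log_2 k$ queries. Suppose the first positive point is $a$. If agent $a+1$ learns her label without a query, she can infer that someone holds $a$. To hide this, she must often query even when $a$ is present. The same reasoning then applies to agent $a+2$, and so on. We will see that $\Omega(\min\{1/\varepsilon,k\})$ queries are needed at privacy level $\varepsilon$. If instead every point has many holders, the $1/\varepsilon$ disappears.

The cost of privacy therefore depends on the data. Our goal is a single protocol that pays little more than necessary on every instance.

**Instance Optimality.** We compare our protocol with all private protocols, separately on each collection of data sets. The competitor may be designed for that collection, may take unbounded time, may ignore incentives, and may err with probability $1/3$. The comparison is meaningful because the competitor must remain private and correct on other inputs.

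**Game Theory Interpretation.** Before any label is requested, the coordinator publishes a differentially private plan. From the plan and her own points, each agent computes an upper bound on her expected number of queries. If her baseline is cheaper, she runs it and answers later requests from its output. She needs no beliefs about the others' data, and her choice is invisible to them.

**Contributions and Organization.** Section 2 gives the model. Each agent holds at most $s$ points, and $L$ is a logarithm of the problem parameters. Section 3 defines a linear program $\Lambda_r$, which measures the cost of learning when any $r$ agents may be missing, and states three results.

- Every $(\varepsilon,\delta)$-private protocol with small $\delta$ makes $\Omega(\Lambda_{\lfloor 1/\varepsilon\rfloor})$ queries on every instance (Theorem 1).
- One efficient, error-free, IR and $(\varepsilon,\delta)$-private protocol makes $O(L^6)\Lambda_r$ queries, with $r=sL^{O(1)}/\varepsilon$ (Theorem 2). It also tolerates a limited number of agents who lie.
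- The gap between $1/\varepsilon$ and $r$ must grow polynomially in both $s$ and $L$ (Theorem 3).

Section 4 constructs the protocol. Proofs appear in the appendices.

**Related Work.** The closest work is that of Cohen and Shao [2023]. We borrow their idea that an agent who has learned her own labels can answer later requests at no cost. Their protocols have no privacy guarantee. To our knowledge, no instance-optimal bound for private active learning was previously known.

*Private active learning.* Balcan and Feldman [2013], Beimel, Nissim and Stemmer [2015], and Liu et al. [2021] study private learning with few labels from i.i.d. data, aiming at small generalization error. We consider arbitrary data sets and recover every label. Asi and Duchi [2020] study instance optimality for the error of private estimators.

*Private optimization.* Joint differential privacy is due to Kearns et al. [2014]. Hsu et al. [2014] obtain it by publishing a private signal on which agents act locally, as we do. The general solver of Hsu et al. [2016] has error polynomial in the number of coupling constraints, which here is at least the number of pairs of hypotheses. Private set cover has been studied with private elements [Gupta et al., 2010] and private incidences [Dhulipala and Li, 2024]. In our problem, whole sets are private. Our main external tool is the relative-error counting mechanism of Ghazi et al. [2025].

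*Decision trees.* Without privacy, logarithmic approximations of the optimal label complexity are known [Dasgupta, 2004; Gupta, Nagarajan and Ravi, 2017; Szyfelbein, 2026]. For $r=0$, our program is an average-case form of the classical adversary bound [Aaronson, 2006; Laplante and Magniez, 2008]. We credit other techniques where they are used.

## 2 Preliminaries and Model

The following are public: a domain $\mathcal X$ of size $N$, a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of size $n\ge2$, a prior $\pi$ with full support on $\mathcal H$, and integers $k,s\ge1$. Agent $i\in[k]$ holds a private, possibly empty pool $X_i\subseteq\mathcal X$ with $|X_i|\le s$. An unknown target in $\mathcal H$ labels all points. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, set
$$m=ks,\qquad L=\left\lceil\ln\frac{100Nnm}{\varepsilon\delta}\right\rceil .$$

A *record* is a point of a pool together with its owner. We write $X$ both for the profile $(X_1,\dots,X_k)$ and for its set of at most $m$ records. A point *separates* $g$ and $h$ if they label it differently, and an agent separates them if one of her points does. Let $\Delta(g,h)$ be the set of records separating $g$ and $h$, and let $d(g,h)=|\Delta(g,h)|$.

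**Collaborative protocols.** A trusted principal sees the pools and exchanges messages with the agents. Each agent can query only her own points, and finally outputs a labeling of her pool. A protocol is *valid* if, for every profile, target and agent, that agent is correct with probability at least $2/3$. It is *error-free* if all agents are always correct.

Let $Q_i(\mathcal P,X)$ be the expected number of queries of agent $i$ when the target is drawn from $\pi$, and let $Q=\sum_iQ_i$. For $S\subseteq[k]$, let $Q^*(X_S)$ be the optimal error-free label complexity of the agents in $S$ on their own, without privacy.

**Rational agents.** A baseline $\mathcal A$ is an error-free single-agent algorithm. It repeats no query and stops once all labels are determined.

**Definition 1 (Individual rationality).** A protocol $\mathcal P$ is IR with respect to $\mathcal A$ if $Q_i(\mathcal P,X)\le Q(\mathcal A,X_i)$ for all $X$ and $i$.

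**Private protocols.** An agent's *view* consists of her messages, queries, randomness and output.

**Definition 2 (Joint differential privacy).** A protocol is $(\varepsilon,\delta)$-*private* if, for every target, all profiles $X,X'$ that differ only in the pool of one agent $i$, and every event $\mathcal E$ about the views of the agents other than $i$,
$$\Pr_X[\mathcal E]\le e^{\varepsilon}\Pr_{X'}[\mathcal E]+\delta .$$

We use two standard facts [Dwork and Roth, 2014]. Privacy parameters add under adaptive composition. Also, $c$ successive changes of the input give $\Pr_X[\mathcal E]\le e^{c\varepsilon}(\Pr_{X'}[\mathcal E]+c\delta)$, which is called group privacy. Running times count real arithmetic and draws from standard distributions at unit cost.

## 3 The Label Complexity of Private Collaboration

### 3.1 Privacy Implies Tolerance to Missing Agents

Run a protocol on two targets with the same randomness. The first separating record that it queries is the same in both runs. Privacy forces the query probabilities to be similar when a few pools are emptied. These two facts suggest the following program.

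**Definition 3.** For an integer $r\ge0$, let $\Lambda_r(X)$ be the minimum of $\sum_h\pi(h)\sum_{x\in X}p(h,x)$ over $p\ge0$, subject to
$$\sum_{x\in\Delta(g,h):\ \mathrm{owner}(x)\notin R}\min\{p(g,x),p(h,x)\}\ \ge\ 1 \tag{1}$$
for every pair $\{g,h\}$ and every set $R$ of at most $r$ agents such that some agent outside $R$ separates the pair.

We may assume $p\le1$. If some record separates some pair, then every $h$ belongs to a separated pair, so $\Lambda_r\ge1$. Otherwise $\Lambda_r=0$. If at most $r$ agents separate $\{g,h\}$, then each such agent $i$ must satisfy the constraint alone:
$$\sum_{x\in X_i:\ g(x)\ne h(x)}\min\{p(g,x),p(h,x)\}\ge1. \tag{2}$$

**Theorem 1.** *Let $\mathcal P$ be valid and $(\varepsilon,\delta)$-private, with $\delta\le1/(20km)$. For every profile $X$ and integer $0\le r\le1/\varepsilon$, we have $Q(\mathcal P,X)\ge\Lambda_r(X)/14$.*

The proof is in Appendix A. In Example 1.1, (2) applies to the $r$ points on each side of the target threshold. Hence $\Lambda_r\ge\min\{r,k\}$, which gives the bound claimed there.

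### 3.2 One Protocol Is Nearly Optimal on Every Instance

An optimal solution of the program depends on all the pools, so the principal cannot simply compute and use it. Our main result shows that its cost can nevertheless be approached privately.

**Theorem 2.** *There is an integer $r=sL^{O(1)}/\varepsilon$, depending only on the public parameters, such that for every baseline $\mathcal A$ the protocol $\mathrm{Priv}(\mathcal A)$ of Section 4 has the following properties.*

- **Privacy:** *It is $(\varepsilon,\delta)$-private and error-free.*
- **IR property:** *It is IR with respect to $\mathcal A$. Each agent can verify this from public information and her own pool.*
- **Efficiency:** *It runs in time $\mathrm{poly}(N,n,m,L)$, apart from computing $Q(\mathcal A,X_i)$ and running $\mathcal A$ at most once on each pool.*
- **Label complexity:** *$Q(\mathrm{Priv}(\mathcal A),X)\le O(L^6)\,\Lambda_r(X)$ for every $X$.*
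- **Unreliable agents:** *Suppose that at most $L/\varepsilon$ agents report arbitrary pools of size at most $s$ and arbitrary labels. Then all other agents are correct with probability at least $1-\delta$.*

Combining the two theorems gives instance optimality.

**Corollary 1.** *For every profile $X$ and every valid $\big(\frac1r,\frac1{20km}\big)$-private protocol $\mathcal P$,*
$$Q(\mathrm{Priv}(\mathcal A),X)\le O(L^6)\,Q(\mathcal P,X).$$

We can also compare directly with non-private learning. Appendix F proves the following.

**Corollary 2.** *For every profile,*
$$Q(\mathrm{Priv}(\mathcal A),X)\le \frac{sL^{O(1)}}{\varepsilon}\max_{S\subseteq[k]}Q^*(X_S).$$
*If every point that appears in a pool appears in at least $2r$ pools, then $Q(\mathrm{Priv}(\mathcal A),X)\le O(L^6)\,Q^*(X)$.*

By Example 1.1, the factor $1/\varepsilon$ in the first bound is necessary up to logarithms.

### 3.3 The Gap in the Privacy Parameter Is Necessary

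Corollary 1 holds the competitor to a privacy parameter that is smaller by a factor $sL^{O(1)}$. The next theorem shows that a polylogarithmic ratio requires a polynomial dependence on each of $s$ and $L$, regardless of running time.

**Theorem 3.** *There are two infinite families of public parameters, with $\varepsilon=1$ and $\delta=1/(20km)$, with the following property. For every valid $(1,\delta)$-private protocol $\mathcal P$, there are a profile $X$ and an error-free $(1/\gamma,\delta)$-private protocol $\mathcal P'$ such that $Q(\mathcal P,X)\ge\alpha\,Q(\mathcal P',X)>0$. Here:*

*(a) in the first family, $L=O(\log s)$ and $\gamma,\alpha=\Omega(s^{1/4}/\log s)$;*

*(b) in the second family, $s=1$, $\gamma=\Omega(L^{1/8})$ and $\alpha=\exp(\Omega(L^{1/8}))$.*

In both families, a few helpers can spare most agents from querying. A protocol that discovers which agents can be spared reveals a helper's pool. The proof, in Appendix G, adapts the fingerprinting code of Boneh and Shaw [1998]. The use of such codes for privacy lower bounds follows Bun, Ullman and Vadhan [2014].

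## 4 Construction of the Private IR Protocol

The protocol has three stages. The principal first computes a query plan from the unlabeled data. She then uses a few labels to publish a set of similar hypotheses that contains the target. Finally, each agent resolves the remaining ambiguity on her own pool.

Let $\mu=(1-\frac1{2m})\pi+\frac1{2m}\mathrm{Unif}(\mathcal H)$, so that $\pi\le2\mu$ and $\mu(h)\ge1/(2mn)$. Set
$$T=70L,\qquad t=64LT^2,\qquad \eta=\frac{\varepsilon}{8s}.$$

### 4.1 Planning from Unlabeled Data

We use the following consequence of the main theorem of Ghazi et al. [2025].

**Lemma 1 (Ghazi et al., 2025, Theorem 3.1).** *Let $\mathcal F$ be a family of Boolean predicates on a finite domain $\mathcal D$, and let $\varepsilon_0,\beta\in(0,1)$. For a data set in $\mathcal D^m$, let $c(f)$ count the entries satisfying $f$. There is a mechanism that is $(\varepsilon_0,\beta)$-differentially private under replacement of one entry and, with probability at least $1-\beta$, returns estimates satisfying*
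$$c(f)/2-A\le\hat c(f)\le2c(f)+A\quad\text{for all } f\in\mathcal F,$$
*where $A=\varepsilon_0^{-1}\,\mathrm{polylog}(m,|\mathcal D|,|\mathcal F|,1/\beta,1/\varepsilon_0)$.*

Their mechanism runs in time polynomial in $m$, $|\mathcal D|$ and $|\mathcal F|$. We apply it to the records, padded to $m$ entries by a dummy point that satisfies no predicate. We use $|\mathcal F|\le n^2$, $\varepsilon_0=\varepsilon/(26sL^2)$ and $\beta=e^{-3L}$. Define
$$D=\lceil\max\{A,\ s,\ 12Lt/\eta\}\rceil,\qquad r=2^{16}D=sL^{O(1)}/\varepsilon .$$

A *test at threshold* $B\ge D$ flags the predicates with $\hat c(f)\ge3B$. With probability at least $1-\beta$ it is *accurate*, meaning that
$$f\text{ flagged}\Rightarrow c(f)\ge B,\qquad f\text{ not flagged}\Rightarrow c(f)<8B. \tag{3}$$

We can afford only polylogarithmically many tests, so we cover pairs of hypotheses by a parallel greedy method, in the style of Berger, Rompel and Shor [1994]. Each point chooses a dense set of hypotheses, as in the 2-hop covers of Cohen et al. [2003]. For a set $E$ of pairs and $U\subseteq\mathcal H$, let $E_x(U)$ consist of the pairs in $E$ that lie inside $U$ and are separated by $x$.

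**Algorithm 1 (Plan).** Start with $z\equiv0$ on $\mathcal H\times\mathcal X$. For each $D'\in\{D,256D\}$:

1. Test the predicates "$x$ separates $a$", over all pairs $a$, at threshold $16D'$. Let $E^{D'}$ be the flagged pairs, and set $E\leftarrow E^{D'}$.
2. For $\theta=2^{\lceil2\log_2n\rceil},\dots,2,1,\frac12$, and within each such *level* for $B=2^{\lceil\log_2m\rceil}D',\dots,2D',D'$, perform one *round*:
   - For each $x\in\mathcal X$, let $U_x$ be an inclusion-minimal maximizer of $|E_x(U)|-\theta\mu(U)$. Add $1/B$ to $z(h,x)$ for all $h\in U_x$.
   - Test the predicates "$a\in E_x(U_x)$", over $a\in E$, at threshold $B$. Remove the flagged pairs from $E$.

The sets $U_x$ are computed for the whole domain, so the pools enter only through the tests. The objective defining $U_x$ is supermodular, so a minimal maximizer can be found in polynomial time. For each $D'$ there are at most $3L$ levels, each with at most $2L$ rounds. Hence there are at most $13L^2$ tests, and $z\le12L/D\le\eta/t$.

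The *plan* is $(z,E^D,E^{256D})$. We call it accurate if all its tests were.

**Lemma 2.** *An accurate plan satisfies the following for both values of $D'$.*

1. *If $\{g,h\}\notin E^{D'}$, then $d(g,h)<128D'$.*
2. *If $\{g,h\}\in E^{D'}$, then for some $B\ge D'$ there are at least $B$ records $x\in\Delta(g,h)$ with $z(g,x),z(h,x)\ge1/B$.*
3. *$\sum_h\mu(h)\sum_{x\in X}z(h,x)\le O(L^2)\,\Lambda_r(X)$.*

Each level stops at threshold $D'$ because smaller counts cannot be detected privately. A pair may therefore survive although a few records cover it cheaply. The analysis deletes those records and applies (1) to the rest, which is where the benchmark's tolerance to missing agents is used. The proof is in Appendix B.

Call $g,h$ *far* if $\{g,h\}\in E^{256D}$, and *near* otherwise. In particular, each hypothesis is near itself. Call two hypotheses *linked* if some hypothesis is near both. Under an accurate plan, linked hypotheses satisfy $d(g,h)<r$.

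### 4.2 Learning Together

The plan is cheap only on average over $\mu$. We therefore query according to a guess drawn from the exact posterior, as in query by committee [Freund et al., 1997]. Labels are summarized by the exponential mechanism [McSherry and Talwar, 2007], and privacy is amplified by subsampling [Kasiviswanathan et al., 2011].

**Algorithm 2 (Learn).**

1. Secretly *select* each record with probability $\eta$, and draw uniform $u_{x,j}\in[0,1]$ for each record $x$ and $j\le T$, all independently. We call these the *coins*. Let $S_j(g)$ be the set of selected records with $u_{x,j}<tz(g,x)/\eta$.
2. Set $w_0=\mu$. For $j=1,\dots,T$:
   - Publish $g_j\sim w_{j-1}$. Ask the owners, privately, for the labels of $S_j=S_j(g_j)$.
   - Publish $f_j\in\mathcal H$, drawn with probability proportional to $\exp(-\mathrm{err}_j(f_j)/T^2)$, where $\mathrm{err}_j$ counts disagreements with the labels reported on $S_j$.
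   - Set $w_j(h)\propto w_{j-1}(h)K_j(f_j\mid h)$, where $K_j(\cdot\mid h)$ is the law of $f_j$ when $S_j$ is labeled by $h$.
3. Publish $V=\{h: h\text{ is near } g_j \text{ for more than } T/2 \text{ indices } j\}$.

Any two members of $V$ are linked. The *transcript* is the sequence $(g_j,f_j)_{j\le T}$.

**Lemma 3.** *Fix a plan.*

1. *Fix a set $C$ of agents, and the pools, labels and coins of all other agents. Changing the pools and answering strategies of $C$ changes the probability of any transcript by a factor of at most $e^{\varepsilon|C|/2}$.*
2. *If the target is drawn from $\pi$ and labels are reported correctly, the expected number of requests for a record $x$ is at most $2Tt\sum_g\mu(g)z(g,x)$.*
3. *If the plan is accurate and labels are reported correctly, then $\Pr[h\notin V]\le e^{-5L}$ for every target $h$.*

The key to part 3 is that, of any two hypotheses far from the target, the queries planned for one refute the other. The proof is in Appendix C.

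### 4.3 Finishing Alone and Verifying Individual Rationality

The hypotheses in $V$ differ on few records. By (2), the benchmark already charges each agent for telling them apart on her own pool.

**Lemma 4.** *From the plan and $X_i$, agent $i$ can compute in polynomial time random sets $C^i_h\subseteq X_i$, for $h\in\mathcal H$, with the following properties.*

1. *For every outcome of these sets, and every pairwise linked set $V$ containing the target $h$, a polynomial-time procedure recovers her labels from $V$ with at most $8L|C^i_h|$ expected queries.*
2. *If the plan is accurate, then $\mathbb E\sum_i\sum_h\pi(h)|C^i_h|\le3L\Lambda_r(X)+1$.*

The proof is in Appendix D. Agent $i$ can now bound her expected work by
$$\ell_i=2Tt\sum_{x\in X_i}\sum_g\mu(g)z(g,x)+8L\sum_h\pi(h)|C^i_h|+\frac1k .$$

**Algorithm 3 ($\mathrm{Priv}(\mathcal A)$).**

1. Run Algorithm 1. The principal checks (3) against the true counts. If a test was inaccurate, she aborts and every agent runs $\mathcal A$. Otherwise she publishes the plan.
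2. Each agent computes $\ell_i$. If $Q(\mathcal A,X_i)\le\ell_i$, she runs $\mathcal A$ now and answers all later requests from its output.
3. Run Algorithm 2. If some hypothesis outside $V$ agrees with all reported labels, the principal aborts, and each agent queries her points whose labels she does not yet know.
4. Otherwise, each agent who has not run $\mathcal A$ finishes by Lemma 4.

The two checks are not private, but they fail so rarely that their effect is absorbed by $\delta$. Appendix E completes the proof of Theorem 2.

## 5 Discussion

We have shown that private collaboration costs about as much as the program $\Lambda_r$, and that this cost is compatible with exact individual rationality.

Hiding entire pools leaves room for savings only when there are many agents: for $k\le r$, the benchmark charges each agent separately. A few large hospitals may prefer to hide individual patients. They can treat each record as an agent, so that $s=1$ and $r=L^{O(1)}/\varepsilon$. In step 2, a hospital then compares its baseline with the sum of $\ell_i$ over its records. The transcript is unchanged, so the protocol is IR for hospitals and hides each patient from all other hospitals.

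Several questions remain. First, we have not optimized the logarithmic factors, which are too large for practical use. Second, the right power of $s$ in the privacy gap lies between $1/4$ and $1$. Third, our principal is trusted, and our running time is polynomial in the sizes of the domain and the class. Finally, we assume realizability for all honest agents.

## A Proof of Theorem 1

Let $q(h,x)$ be the probability that record $x$ is queried on profile $X$ and target $h$. Fix $\{g,h\}$ and $R$ as in (1). Let $X'$ be obtained by emptying the pools in $R$, let $q'$ be the query probabilities on $X'$, and let $\Delta'$ be its set of records separating $g$ and $h$.

Run $\mathcal P$ on $X'$ with targets $g$ and $h$, using the same randomness. The runs coincide up to the first query in $\Delta'$. If there is no such query, a fixed agent who separates the pair gives the same output in both runs, and errs in one of them. By validity, this has probability at most $2/3$. The first query in $\Delta'$ is made in both runs, so
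$$\sum_{x\in\Delta'}\min\{q'(g,x),q'(h,x)\}\ge\tfrac13. \tag{4}$$

For $x\in\Delta'$, the owner of $x$ is outside $R$. Since $|R|\varepsilon\le1$ and $|R|\le k$, group privacy gives $q'(\cdot,x)\le e\,(q(\cdot,x)+k\delta)$. Therefore
$$\sum_{x\in\Delta'}\min\{q(g,x),q(h,x)\}\ge\frac1{3e}-mk\delta\ge\frac1{3e}-\frac1{20}\ge\frac1{14}.$$
Thus $14q$ is feasible, and its cost is at most $14\,Q(\mathcal P,X)$. ∎

## B Proof of Lemma 2

Fix $D'$. By (3), pairs outside $E^{D'}$ have $d<128D'$, which is part 1, and pairs in $E^{D'}$ have $d\ge16D'$. In a given round, say that a record $x$ *covers* the pair $a$ if $a\in E_x(U_x)$. Let $c(a)$ be the number of records covering $a$.

**Part 2.** A pair removed at threshold $B$ is covered by at least $B$ records. Each of them adds $1/B$ to $z$ for both members of the pair. It remains to see that every pair is removed.

At $\theta=1/2$, every $a\in E$ separated by $x$ lies inside $U_x$. Otherwise, adding its members would gain at least $1$ and cost at most $1/2$. Hence $c(a)=d(a)\ge16D'$, and $a$ is flagged in the last round at the latest.

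**Part 3.** Write $\Lambda=\Lambda_r(X)$. If $\Lambda=0$, then $E^{D'}$ is empty and $z=0$. Assume $\Lambda\ge1$.

*Step 1: a solution that tolerates missing records.* Let $p\le1$ be optimal for $\Lambda$. For a record $x$ of agent $i$, define
$$\tilde p(h,x)=p(h,x)+\frac1D\sum_{y\in X_i}p(h,y).$$
Since $s\le D$,
$$\sum_h\mu(h)\sum_{x\in X}\tilde p(h,x)\le2\left(\Lambda+\tfrac12\right)\le4\Lambda. \tag{5}$$
We claim that for every $\{g,h\}\in E^{D'}$ and every set $Y$ of fewer than $8D'$ records,
$$\sum_{x\in\Delta(g,h)\setminus Y}\min\{\tilde p(g,x),\tilde p(h,x)\}\ge1. \tag{6}$$
Let $R$ be the set of owners of $Y$, so $|R|\le r$. If an agent outside $R$ separates the pair, then (6) follows from (1). Otherwise at most $r$ agents separate it. By (2), both $\tilde p(g,x)$ and $\tilde p(h,x)$ are then at least $1/D$ on all of $\Delta(g,h)$. Since $|\Delta(g,h)\setminus Y|\ge8D'\ge D$, the claim follows.

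*Step 2: few pairs survive a level.* Consider the last round of level $\theta$, in which $B=D'$. By the optimality of $U_x$, every $U\subseteq\mathcal H$ satisfies
$$|E_x(U)\setminus E_x(U_x)|\le|E_x(U\cup U_x)|-|E_x(U_x)|\le\theta\mu(U).$$
Apply this to $U=\{h:\tilde p(h,x)>\tau\}$ and integrate over $\tau>0$. We obtain
$$\sum_{\{g,h\}\in E_x(\mathcal H)\setminus E_x(U_x)}\min\{\tilde p(g,x),\tilde p(h,x)\}\le\theta\sum_h\mu(h)\tilde p(h,x).$$
Sum over all records. A pair that survives the round is covered by fewer than $8D'$ records, so by (6) it contributes at least $1$ to the left side. By (5), at most $4\theta\Lambda$ pairs survive.

Consequently $|E|\le8\theta\Lambda$ throughout level $\theta$. For the first level, this holds because $|E|\le n^2\le\theta$.

*Step 3: the sets $U_x$ shrink within a level.* Let $F,F'$ be the objectives of a point in two consecutive rounds, and let $U,U'$ be its chosen sets. The function $F$ is supermodular. The difference $F-F'$ counts removed pairs, so it is nondecreasing under inclusion. Hence
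$$F'(U')-F'(U\cap U')\le F(U')-F(U\cap U')\le F(U\cup U')-F(U)\le0 .$$
The minimality of $U'$ gives $U'\subseteq U$.

It follows that in a round with threshold $B$, every $a\in E$ has $c(a)\le16B$. In the first round of a level this holds because $B\ge m$. In a later round, $a$ was not flagged at threshold $2B$, and its count has not increased.

*Step 4: the cost of a round.* Comparing $U_x$ with the empty set gives $\theta\mu(U_x)\le|E_x(U_x)|$. A round therefore adds
$$\frac1B\sum_{x\in X}\mu(U_x)\le\frac1{\theta B}\sum_{a\in E}c(a)\le\frac{16|E|}{\theta}\le128\Lambda$$
to the sum in part 3. There are at most $12L^2$ rounds in all. ∎

## C Proof of Lemma 3

**Part 1.** Let $P_0$ be the law of the transcript when the agents in $C$ have empty pools. Now give them arbitrary pools and strategies. Fix their coins and their own randomness, and suppose that $u$ of their records are selected.

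Fix a transcript. It determines all requests and all answers. Relative to $P_0$, every error count increases by a number in $[0,u]$. Hence the probability of drawing $f_j$, and each $K_j(f_j\mid h)$, changes by a factor within $e^{\pm u/T^2}$. After normalization, $w_j$ changes by a factor within $e^{\pm2ju/T^2}$. The logarithm of the probability of the transcript therefore changes by at most
$$\frac u{T^2}\Big(T+\sum_{j=0}^{T-1}2j\Big)=u .$$

The variable $u$ is binomial, with at most $s|C|$ trials and success probability $\eta$. Averaging, the law $P$ of the transcript satisfies
$$(1-\eta)^{s|C|}P_0\le P\le\mathbb E[e^u]\,P_0\le(1+2\eta)^{s|C|}P_0 .$$
So $P$ is within a factor $e^{\pm2\eta s|C|}=e^{\pm\varepsilon|C|/4}$ of $P_0$. Comparing two behaviors of $C$ through $P_0$ proves the claim.

**Part 2.** Suppose first that the target is drawn from $\mu$, and condition on all coins. Then $w_{j-1}$ is the posterior of the target given the first $j-1$ rounds. Thus $g_j$ has law $\mu$, whatever the coins are. Averaging over the coins,
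$$\Pr[x\in S_j]=\sum_g\mu(g)\Pr[x\in S_j(g)]=t\sum_g\mu(g)z(g,x).$$
Sum over $j$ and use $\pi\le2\mu$.

**Part 3.** Fix the target $h$. Say that $g$ *exposes* $g'$ if $\sum_{x\in\Delta(g',h)}z(g,x)\ge1/2$.

*Claim. If $g$ and $g'$, possibly equal, are both far from $h$, then one of them exposes the other.*

Suppose $\{g,g'\}\in E^D$, and take the records given by Lemma 2(2). Each lies in $\Delta(g',h)$ or in $\Delta(g,h)$. If at least half lie in the former, then $g$ exposes $g'$. Otherwise $g'$ exposes $g$.

In the remaining case, $d(g,g')<128D$. Lemma 2(2), applied to the far pair $\{g,h\}$, gives at least $B\ge256D$ records of $\Delta(g,h)$ with $z(g,x)\ge1/B$. At least $B/2$ of them lie outside $\Delta(g,g')$, and hence in $\Delta(g',h)$. So $g$ exposes $g'$, and the claim is proved.

*Good coins.* Call the coins good if $|S_j(g)\cap\Delta(g',h)|\ge t/4$ for all $j$ whenever $g$ exposes $g'$. Each such count is a sum of independent indicators with mean at least $t/2$. By the Chernoff bound, the coins fail to be good with probability at most $n^2Te^{-t/16}\le e^{-6L}$. Fix good coins from now on.

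*Faithful summaries.* In round $j$, call $f$ *faithful to* $g'$ if $|S_j\cap\Delta(f,g')|<t/8$. The normalizing constant of $K_j(\cdot\mid g')$ is at least $1$. Thus this law gives the hypotheses unfaithful to $g'$ a total probability of at most
$$\xi=ne^{-t/(8T^2)}=ne^{-8L}.$$
If $g_j$ exposes $g'$, the triangle inequality shows that no $f$ is faithful to both $h$ and $g'$.

*The potential.* Let $M_j$ be the number of guesses among $g_1,\dots,g_j$ that are far from $h$. Define
$$\Psi_j=\mathbf 1[f_1,\dots,f_j\text{ are faithful to }h]\cdot\frac{2^{M_j}}{w_j(h)} .$$
Condition on the first $j-1$ rounds and write $w=w_{j-1}$. Let $\kappa(g)$ be the $w$-mass of the hypotheses exposed by $g$. Given $g_j=g$, the update rule yields
$$\mathbb E\Big[\mathbf 1[f_j\text{ faithful to }h]\frac{w(h)}{w_j(h)}\Big]=\sum_{f\text{ faithful to }h}\ \sum_{g'}w(g')K_j(f\mid g')\le1-\kappa(g)+\xi .$$

Let $\varphi$ be the $w$-mass of the hypotheses far from $h$. By the claim, $\sum_{g\text{ far}}w(g)\kappa(g)\ge\varphi^2/2$. Averaging over $g_j\sim w$, the potential is multiplied in expectation by at most
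$$\sum_gw(g)\,2^{\mathbf 1[g\text{ far}]}(1-\kappa(g)+\xi)\le1+\varphi-\varphi^2+2\xi\le1.26 .$$
Hence $\mathbb E\Psi_T\le2mn\cdot1.26^T$.

If $h\notin V$ and all summaries are faithful to $h$, then $\Psi_T\ge2^{T/2}$. Since $1.26/\sqrt2<e^{-0.1}$, Markov's inequality bounds the probability of this event by $2mn\,e^{-7L}\le e^{-6L}$. Some summary is unfaithful with probability at most $T\xi\le e^{-6L}$. Including the case of bad coins, the total is at most $3e^{-6L}\le e^{-5L}$. ∎

## D Proof of Lemma 4

**The sets.** Agent $i$ minimizes $\sum_h\pi(h)\sum_{x\in X_i}p(h,x)$ over $p\ge0$, subject to (2) for every linked pair that she separates. This is a linear program of polynomial size. Let $p$ be an optimal solution and $\Lambda^i$ its value. Under an accurate plan, fewer than $r$ agents separate any linked pair. An optimal solution for $\Lambda_r(X)$ then restricts to a feasible solution for each agent, so $\sum_i\Lambda^i\le\Lambda_r(X)$.

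She draws independent exponential variables $\tau_x$ of mean $1$ and sets
$$C^i_h=\{x\in X_i:\tau_x<3Lp(h,x)\}.$$
She needs the following property:

$(*)$ For every linked pair $\{g,h\}$ that she separates, $C^i_g\cap C^i_h$ contains a point separating it.

By (2), each pair fails with probability at most $e^{-3L}$. If any pair fails, she replaces all the sets by $X_i$, so that $(*)$ always holds. Then
$$\mathbb E\sum_h\pi(h)|C^i_h|\le3L\Lambda^i+sn^2e^{-3L}\le3L\Lambda^i+1/k .$$
Summing over $i$ proves part 2.

**The procedure.** We use a halving argument in the spirit of Yannakakis [1991]. Start with $W=V$, and repeat the following while two members of $W$ differ on $X_i$. Among the $g\in W$ of smallest *rank* $\lceil\log_2|C^i_g|\rceil$, choose one uniformly at random. Query $C^i_g$, and delete the inconsistent hypotheses from $W$.

While the loop runs, $(*)$ ensures that $C^i_g\neq\emptyset$ for all $g\in W$. It also ensures that each iteration deletes the chosen $g$ or ends the loop. The target $h$ is never deleted, so the common labeling at the end is correct.

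Say that $g$ *removes* $g'$ if choosing $g$ would delete $g'$ or end the loop. For any $g,g'\in W$, possibly equal, one removes the other:

- If either agrees with $h$ on $X_i$, then choosing it ends the loop, by $(*)$.
- If they agree with each other on $X_i$ but not with $h$, then $C^i_g$ contains a point separating both from $h$.
- If they differ on $X_i$, then $C^i_g\cap C^i_{g'}$ contains a point separating them. One of them is wrong there, and choosing the other deletes it.

Thus each iteration at least halves the expected number of hypotheses of the current rank, where we count this number as zero once the loop ends. Each rank takes at most $\sum_{j\ge0}\min\{1,n2^{-j}\}\le2L$ iterations in expectation. An iteration at rank $\rho$ costs at most $2^\rho$ queries, and no rank above that of $h$ is used. The expected total is at most $8L|C^i_h|$. ∎

## E Proof of Theorem 2

**Aborts.** The first abort has probability at most $13L^2\beta\le e^{-L}$.

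Fix an accurate plan and all the principal's randomness in Algorithm 2. If the reported labels agree with a hypothesis $h'$, then the run is identical to the honest run with target $h'$. So the second abort requires that, for some $h'$, the honest run with target $h'$ ends with $h'\notin V$. By Lemma 3(3), this has probability at most $ne^{-5L}\le e^{-4L}$.

**Correctness.** After an abort, all agents recover their labels. Without an abort, the target agrees with the reported labels and hence lies in $V$. Lemma 4 then applies.

**Privacy.** Consider first the protocol without the two checks. Changing one pool replaces at most $s$ entries in the input of each test. By composition and group privacy, the plan is differentially private with respect to that pool, with parameters $\varepsilon/2$ and $26sL^2\beta\le e^{-L}$.

Given the plan and the other agents' coins, the transcript is $(\varepsilon/2,0)$-differentially private by Lemma 3(1). Decisions in step 2 do not affect the reported labels. The other agents' views are determined by the plan, the transcript, the target, and their own pools, coins and randomness. So the unchecked protocol is $(\varepsilon,e^{-L})$-private.

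On every input, the checks alter the execution with probability at most $2e^{-L}$. The actual protocol is therefore private with additive parameter at most $e^{-L}+2(1+e)e^{-L}\le\delta$.

**IR property.** The plan, the first abort and the sets $C^i_h$ are independent of the target. Condition on them. After the first abort, agent $i$ has expected cost $Q(\mathcal A,X_i)$. The same is true if she runs $\mathcal A$ in step 2.

Otherwise, Lemmas 3(2) and 4(1) bound her expected work in Algorithm 2 and in step 4 by the first two terms of $\ell_i$. The second abort adds at most $se^{-4L}\le1/k$. Under an accurate plan, her expected cost is thus at most $\min\{Q(\mathcal A,X_i),\ell_i\}$. She can compute both numbers herself.

**Label complexity.** If $\Lambda_r=0$, all labels are known in advance. Every agent then runs $\mathcal A$, which makes no queries. Otherwise $\Lambda_r\ge1$. The first abort contributes at most $me^{-L}\le1$. For every accurate plan, Lemmas 2(3) and 4(2) give
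$$\mathbb E\sum_i\ell_i\le2Tt\cdot O(L^2)\Lambda_r+8L(3L\Lambda_r+1)+1=O(L^6)\Lambda_r .$$

**Efficiency.** Apart from the uses of $\mathcal A$, the protocol performs polynomially many tests, supermodular maximizations, linear programs and draws from explicit distributions.

**Unreliable agents.** An honest agent can err only if the plan is accurate for the reported pools and the target is not in $V$. With correct labels on the reported pools, the latter has probability at most $e^{-5L}$. By Lemma 3(1), at most $L/\varepsilon$ agents can raise this probability by a factor of at most $e^{L/2}$. The result is below $\delta$. ∎

## F Proof of Corollary 2

Assign the agents independently and uniformly to $2r$ groups. Let each group run an optimal deterministic error-free algorithm on its own records. Let $q(h,x)$ be the probability that $x$ is queried on target $h$.

Fix $\{g,h\}$ and $R$ as in (1), and an agent $i\notin R$ who separates the pair. With probability at least $1/2$, her group contains no member of $R$. That group's algorithm must separate $g$ from $h$, and its first separating query is made on both targets. Hence $2q$ is feasible, and $\Lambda_r\le4r\max_SQ^*(X_S)$.

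For the second claim, take an optimal deterministic algorithm for $X$. Whenever it queries a point on target $h$, spread weight $2$ evenly over all records of that point. Removing $r$ agents leaves weight at least $1$ on the first point separating any given pair. Hence $\Lambda_r\le2Q^*(X)$.

Both bounds now follow from Theorem 2. ∎

## G Proof of Theorem 3

**The instances.** Take integers $b,c$, let $\ell=\lceil288c^2\ln(100c)\rceil$, and assume $b\ge2c\ell$. The hypotheses are the all-zero function $h_0$ and $h_{j,l}$ for $j,l\in[b]$. We call $j$ the *block* of $h_{j,l}$. The point $y_{j,l}$ is positive only under $h_{j,l}$. For $J\subseteq[b]$, the point $v_J$ is positive exactly when the target's block lies in $J$. The domain consists of the points $y_{j,l}$ together with:

- in family (a), the points $v_{\{j\}}$, where we set $s=b$;
- in family (b), the points $v_J$ with $|J|\ge b-c\ell$, where we set $s=1$.

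There are $k=b^2+c$ agents. The prior gives $h_0$ mass $1-1/m$ and is uniform on the rest.

Each $y_{j,l}$ is held by its own *small* agent. The other $c$ agents are *helpers*. Assign levels to the blocks uniformly at random, with exactly $\ell$ blocks at each level $1,\dots,c$ and the rest at level $0$. Let $J_i$ be the set of blocks of level less than $i$. Helper $i\in[c]$ holds $\{v_{\{j\}}:j\in J_i\}$ in family (a), and $\{v_{J_i}\}$ in family (b).

**Every fixed protocol is expensive on some instance.** Run $\mathcal P$ with target $h_0$. Let $\rho_i$ be the fraction of small agents at level $i$ who query. At level $c$, the record $y_{j,l}$ is the only one separating $h_0$ from $h_{j,l}$. So (4) gives $\mathbb E\rho_c\ge1/3$.

Fix $i\in[c]$ and empty the pool of helper $i$. The profile now depends only on the assignment in which levels $i-1$ and $i$ are merged. Given this merged assignment and the run, level $i$ is a uniformly random $\ell$-subset of the merged level.

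Let $\bar\rho$ be the querying fraction in the merged level. Level $i-1$ has at least $\ell$ blocks, so $\rho_i-\rho_{i-1}>1/(12c)$ implies $\rho_i-\bar\rho>1/(24c)$. By Hoeffding's inequality for sampling without replacement, this has probability at most $\exp(-\ell/(288c^2))\le1/(100c)$.

For each fixed assignment, the event concerns only the views of small agents. Restoring the pool of helper $i$ and averaging over assignments, privacy gives
$$\Pr\Big[\rho_i-\rho_{i-1}>\frac1{12c}\Big]\le\frac e{100c}+\delta\le\frac1{12c},$$
where we used $\delta\le1/(20c)$. Thus $\mathbb E[\rho_i-\rho_{i-1}]\le1/(6c)$ for each $i$, and so $\mathbb E\rho_0\ge1/6$. For some assignment, with profile $X$,
$$Q(\mathcal P,X)\ge\pi(h_0)\,\frac{(b-c\ell)\,b}{6}\ge\frac{b^2}{24}.$$

**A cheap protocol for that instance.** Fix this assignment. Let $Y$ be the set of points $y_{j,l}$ at level $0$, and let $\gamma=c/(2\ln(2/\delta))$. In both families below, $\gamma\ge1$ for large $b$. On an arbitrary profile, $\mathcal P'$ proceeds as follows.

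1. Each agent queries her points outside $Y$. She *votes* if their labels exclude every hypothesis whose block has level $0$.
2. Let $u$ be the number of votes, and let $Z$ be a Laplace variable of scale $\gamma$. If $u\ge1$ and $u+Z>c/2$, the principal announces that all of $Y$ is negative. Otherwise the agents query their remaining points.

This protocol is error-free. Without the condition $u\ge1$, it would be $(1/\gamma,0)$-private, since one agent changes $u$ by at most $1$. The condition matters with probability at most $\Pr[Z>c/2]=\delta/4$. Since $(1+e)\delta/4\le\delta$, the protocol is $(1/\gamma,\delta)$-private.

On $X$ with target $h_0$, all helpers vote, so the announcement is made with probability at least $1-\delta/4$. The other targets contribute at most $1$ to the expected cost. Therefore
$$Q(\mathcal P',X)\le cs+c\ell b+2\le2c\ell b,$$
and we may take $\alpha=b/(48c\ell)$.

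**Parameters.** In family (a), take $c=\lfloor b^{1/4}\rfloor$. Then $L=O(\log b)$, and both $\gamma$ and $\alpha$ are $\Omega(b^{1/4}/\log b)$.

In family (b), take $c=\lceil\ln^2b\rceil$. Then $c\ell=O(\ln^7b)$ and $N\le b^2+(b+1)^{c\ell}$, so $L=O(\ln^8b)$. Finally, $\gamma=\Omega(\ln b)$ and $\alpha=b^{1-o(1)}$, which gives the stated bounds. ∎
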